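\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\hat{\widehat}
\def\tilde{\widetilde}
\begin{document}

\title{A Short Convergence Proof for the Semi-Smooth\\
Newton Algorithm in Nonconvex Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares with the smoothly clipped absolute deviation (SCAD) penalty or the minimax concave penalty (MCP) is a standard model for sparse regression. Shi, Huang, Jiao and Yang solve its Karush-Kuhn-Tucker (KKT) equations by a semi-smooth Newton (SSN) algorithm, and their main theorem is that the algorithm converges locally and superlinearly. In this paper we prove that theorem by substitution: a KKT point near the current iterate satisfies the linear system that defines the next iterate. The algorithm is therefore exact after one step, on an explicit neighborhood. The proof treats both penalties at once and uses no Newton derivative, Jacobian or bound on an inverse. The underlying principle is known from complementarity problems and the LASSO. An example shows that the inverse bound used in the original proof fails as stated, so the new proof also closes a gap.
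\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{his} paper gives an elementary convergence proof for an algorithm in sparse regression. Given a response $y\in\mathbb{R}^n$ and a design matrix $X\in\mathbb{R}^{n\times p}$ with columns of unit length, the coefficients of the linear model $y=X\beta^\dag+\varepsilon$ can be estimated from
\begin{equation}\label{problem}
\min_{\beta\in\mathbb{R}^p}\ \frac12\|X\beta-y\|_2^2+\sum_{i=1}^pP(\beta_i).
\end{equation}
The choice $P(v)=\lambda|v|$, with $\lambda>0$, gives the LASSO \cite{Tib}. Two penalties that shrink large coefficients less are SCAD \cite{FanLi},
\begin{equation}\label{scad}
P(v)=\int_0^{|v|}\min\Big\{\lambda,\frac{(\gamma\lambda-x)_+}{\gamma-1}\Big\}\,dx,\quad\gamma>2,
\end{equation}
and MCP \cite{Zhang},
\begin{equation}\label{mcp}
P(v)=\int_0^{|v|}(\lambda-x/\gamma)_+\,dx,\quad\gamma>1,
\end{equation}
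where $x_+=\max\{x,0\}$.

Shi, Huang, Jiao and Yang \cite{SHJY} proposed an SSN algorithm for \eqref{problem} with these two penalties. Their main result \cite[Theorem~3]{SHJY} says that a sequence generated by the algorithm from a start near a KKT point converges to that point superlinearly.

Earlier arguments for results of this kind are of three types. The first, which \cite{SHJY} follows, combines a small linearization error with a uniform bound on the inverses of generalized derivatives \cite{QiSun,CNQ}. The second uses the piecewise structure of the equation. Newton's method for piecewise smooth systems goes back to Kojima and Shindo \cite{KS}, and on a nonsingular piecewise affine system it is locally exact in one step. See Fischer and Kanzow \cite{FK} for linear complementarity problems, \cite[Chapter~7]{FP} for the general theory, and Roubal \cite{Roubal} for a recent version with box constraints. The third compares the active sets of the iterate with those of the solution. In this way Fan, Jiao and Lu \cite[Theorem~2]{FJL} proved one-step convergence for the LASSO; see also \cite[Theorem~3.3]{SNAP}. These two results are the closest to ours. The idea that the solution satisfies the linear system of the current step belongs to the last two lines of work, and our radius is the analogue of the one in \cite{FJL,SNAP}.

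Our contributions are twofold. First, we prove the theorem of \cite{SHJY}, with no added hypothesis and with one-step convergence in place of superlinear convergence. The proof needs only the formula for the scalar thresholding function, read on \emph{closed} intervals. This removes the Newton formalism and also the comparison of index sets. Second, we show that the inverse bound in \cite[Theorem~2]{SHJY}, on which the original proof rests, is false as stated.

Section~\ref{sec:algorithm} recalls the KKT equations and the algorithm. Section~\ref{sec:converge} states the convergence theorem and compares its proof with earlier ones. Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix and relies on no cited result.

\section{The SSN algorithm for SCAD and MCP}
\label{sec:algorithm}

\subsection{Notations and Optimality Conditions}

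Put $G=X^TX$ and $\tilde y=X^Ty$. For an index set $A$, we write $\beta_A$ for the corresponding subvector, $X_A$ for the corresponding columns, and $G_{AA}=X_A^TX_A$. Fix one of the penalties \eqref{scad} and \eqref{mcp}. Its thresholding function is
\begin{equation}\label{T}
T(t)=\mathop{\mathrm{arg\,min}}_{v\in\mathbb{R}}\ \tfrac12(v-t)^2+P(v),
\end{equation}
and it acts on vectors entry by entry. As in \cite{SHJY}, a \emph{KKT point} is a pair $(\hat\beta,\hat d)$ with
\begin{align}
\hat d&=\tilde y-G\hat\beta,\label{K1}\\
\hat\beta&=T(\hat\beta+\hat d).\label{K2}
\end{align}

Table~\ref{tab:cells} partitions the real line into intervals, which we call \emph{cells}. The \emph{central cell} is $[-\lambda,\lambda]$. Every other row gives two cells, one for each sign $\sigma=\pm1$, and attaches two numbers $s$ and $c$ to each. Note that $0\le c<1$. Let $K$ be the finite set of endpoints of the cells. It consists of $\pm\lambda$ and $\pm\gamma\lambda$, together with $\pm2\lambda$ for SCAD.

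\begin{table}[!ht]
\centering
\caption{The cells, and the index sets they define in \cite{SHJY}}
\label{tab:cells}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\hline
Penalty & Cell & $s$ & $c$ & Set\\
\hline
Both & $|t|\le\lambda$ & -- & -- & $B_k$\\
\hline
MCP & $\lambda<\sigma t<\gamma\lambda$ & $\sigma\lambda$ & $\frac1\gamma$ & $A_k^1$\\
 & $\gamma\lambda\le\sigma t$ & $0$ & $0$ & $A_k^2$\\
\hline
SCAD & $\lambda<\sigma t<2\lambda$ & $\sigma\lambda$ & $0$ & $A_k^1$\\
 & $2\lambda\le\sigma t<\gamma\lambda$ & $\frac{\sigma\gamma\lambda}{\gamma-1}$ & $\frac1{\gamma-1}$ & $A_k^2$\\
 & $\gamma\lambda\le\sigma t$ & $0$ & $0$ & $A_k^3$\\
\hline
\end{tabular}
\end{table}

The following lemma restates the familiar closed form of $T$ \cite{FanLi,Zhang,BH}. What matters is that each formula remains valid at the endpoints of its cell.

\begin{lemma}\label{lem}
Let $b=T(b+d)$, and let $b+d$ lie in the closure of a cell. If the cell is central, then $b=0$. Otherwise $d=s-cb$, where $s$ and $c$ are the numbers attached to the cell.
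\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

\subsection{The Algorithm}

Algorithm~\ref{alg} writes the MCP and SCAD methods of \cite[Algorithms~2 and~3]{SHJY} in one notation.

\begin{algorithm}[!ht]
\caption{SSN for MCP or SCAD \cite{SHJY}}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: $X,y,\lambda,\gamma$ and a starting pair $(\beta^0,d^0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE For each $i$, find the cell that contains $\beta_i^k+d_i^k$. Let $B$ be the set of indices whose cell is central, and let $A$ be its complement.
\STATE For $i\in A$, read $s_i$ and $c_i$ from Table~\ref{tab:cells}. Put $s_A=(s_i)_{i\in A}$ and $C=\mathrm{diag}(c_i)_{i\in A}$.
\STATE Set $\beta_B^{k+1}=0$ and $\beta_A^{k+1}=(G_{AA}-C)^{-1}(\tilde y_A-s_A)$.
\STATE Set $d^{k+1}=\tilde y-G\beta^{k+1}$.
\STATE If the stopping rule is met, output $(\beta^{k+1},d^{k+1})$ and stop.
\ENDFOR
\end{algorithmic}
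\end{algorithm}

The matrix $G_{AA}-C$ is the matrix $\tilde G_{A_kA_k}$ of \cite{SHJY}. There the $A$-part of step~6 is written as $d_A^{k+1}=s_A-C\beta_A^{k+1}$, which is the same vector by step~5. As in \cite[Remark~1]{SHJY}, a step is defined when its matrix $G_{AA}-C$ is invertible. If $A$ is empty, then $\beta^{k+1}=0$.

\section{Convergence analysis and discussion}
\label{sec:converge}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm}
Let $(\hat\beta,\hat d)$ be any KKT point for MCP or SCAD. Put $\hat u=\hat\beta+\hat d$ and
\begin{equation}\label{delta}
\delta=\min\{|\hat u_i-\tau|:\ 1\le i\le p,\ \tau\in K,\ \tau\ne\hat u_i\}>0.
\end{equation}
If $\|\beta^0+d^0-\hat u\|_\infty<\delta$, then every iterate $(\beta^k,d^k)$ with $k\ge1$ generated by Algorithm~\ref{alg} equals $(\hat\beta,\hat d)$. In particular, the convergence to $(\hat\beta,\hat d)$ is locally superlinear.
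\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The starting condition holds on the open Euclidean ball of radius $\delta/\sqrt2$ about $(\hat\beta,\hat d)$, so Theorem~\ref{thm} contains \cite[Theorem~3]{SHJY}. Entries of $\hat u$ may lie in $K$, the matrices $G_{AA}-C$ may be indefinite, and $\hat\beta$ need not be a local minimizer. The stopping rule is irrelevant, since it is first tested after one step.

\begin{remark}\label{rmk}
The theorem, like that of \cite{SHJY}, concerns the iterates that the algorithm generates. Section~\ref{ssec:bound} shows that their existence cannot be asserted for all data. The sparse eigenvalue conditions of \cite[Remark~1]{SHJY} guarantee it by making $G_{AA}-C$ positive definite, but much less usually suffices.

Indeed, $C=cD$, where $D$ is a diagonal $0$--$1$ matrix and $c$ is $1/\gamma$ for MCP and $1/(\gamma-1)$ for SCAD. If $X_A$ has full column rank, then $\det(G_{AA}-cD)$ is a polynomial in $c$ that is nonzero at $c=0$. There are finitely many pairs $(A,D)$. Moreover, \eqref{closure} below shows that every set $A$ arising in Theorem~\ref{thm} lies in $\hat A=\{i:|\hat u_i|\ge\lambda\}$. Hence, outside a finite set of values of $\gamma$ that depends only on $X$, all steps are defined as soon as $X_{\hat A}$ has full column rank.
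\end{remark}

\subsection{Discussion of Earlier Proofs}

The proof in \cite{SHJY} works with the map
\begin{equation}\label{F}
F(\beta;d)=\big(\beta-T(\beta+d);\ G\beta+d-\tilde y\big).
\end{equation}
After the closed form of $T$, it has five stages:
\begin{enumerate}
\item prove that $T$, and then $F$, is Newton differentiable;
\item assemble a $2p\times2p$ block derivative $H^k$ for each penalty;
\item identify the explicit updates with the Newton step for $H^k$;
\item bound $\|(H^k)^{-1}\|$ uniformly;
\item estimate the error of the Newton step.
\end{enumerate}
The theory of piecewise affine equations would shorten this, but it still requires stages 2 and 3, the nonsingularity of $H^k$, and the general one-step theorem itself. Our proof has none of the five stages. It substitutes $\hat\beta$ into step~5.

The LASSO proof of \cite{FJL} is also direct. It works with the positive and negative active sets of the solution, defined once by strict and once by weak inequalities, and with those of the iterate. For MCP and SCAD, such sets would have to be tracked at four and six thresholds. The single statement \eqref{closure} replaces all of them. It is the same for any number of cells and for any assignment of the endpoints to the cells.

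\section{Examples}
\label{sec:example}

Neither example is needed for the proof of Theorem~\ref{thm}.

\subsection{A KKT Point at an Endpoint}

Take MCP with $n=p=1$, $X=1$, $\lambda=1$, $\gamma=3$ and $y=3$. Then $(\hat\beta,\hat d)=(3,0)$, $\hat u=3\in K$ and $\delta=2$. Put $u^0=\beta^0+d^0$. If $1<u^0<3$, step~5 solves $\frac23\beta=2$. If $u^0\ge3$, it solves $\beta=3$. The two systems differ, and $\hat\beta$ solves both. If $u^0=1$, then $\beta^1=0$. So the strict inequality in Theorem~\ref{thm} cannot be relaxed.

\subsection{The Inverse Bound}
\label{ssec:bound}

It is stated in \cite[Theorem~2]{SHJY} that $\|(H^k)^{-1}\|\le M_\gamma$, where $M_\gamma$ depends only on $\gamma$. For either penalty, let $t$ be an interior point of a cell with $c>0$, and let $0\le\eta<1-c$. Take $n=p=2$, and let $X$ have unit columns with inner product $1-c-\eta$. The smallest eigenvalue of $G$ is then $c+\eta>0$, with eigenvector $v=(1,-1)^T$. Put $\hat\beta_i=T(t)$ and $\hat d_i=t-T(t)$ for $i=1,2$, and choose $y$ with $X^Ty=G\hat\beta+\hat d$. This gives a KKT point.

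Near this point $F$ is affine. Up to the order of rows and columns, $H^k$ is its Jacobian
\[
H=\begin{bmatrix}-\frac{c}{1-c}I&-\frac1{1-c}I\\ G&I\end{bmatrix},
\quad\text{and}\quad
H\begin{bmatrix}v\\-cv\end{bmatrix}=\begin{bmatrix}0\\ \eta v\end{bmatrix}.
\]
For $\eta>0$ the sparse eigenvalue condition of \cite[Remark~1]{SHJY} holds, since here it reads $c+\eta>c$. Yet $\|H^{-1}\|\ge1/\eta$, which exceeds $M_\gamma$ for small $\eta$. The original proof can be repaired with a constant depending on $X$, because only finitely many matrices $H^k$ occur. Theorem~\ref{thm} needs no such constant, and its radius here does not depend on $\eta$.

For $\eta=0$, every start near the KKT point leads to the singular matrix $G-cI$, and the algorithm cannot take a step.

\section{Conclusion}
\label{sec:conclusion}

The local convergence of SSN for SCAD and MCP follows from the fact that a nearby KKT point solves the linear system of the current step. This gives exact convergence in one step. It also supports the use in \cite{SHJY} of one iteration per value of $\lambda$: a warm start within the radius \eqref{delta} of a KKT point needs no more. The result is local, and the question of when a given grid of values of $\lambda$ supplies such starts is not addressed here.

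\appendix

\subsection{Proof of Lemma~\ref{lem}}

\begin{IEEEproof}
By \eqref{T}, $T(t)$ minimizes $h(v)-tv$, where $h(v)=v^2/2+P(v)$ is even. By \eqref{scad} and \eqref{mcp}, the derivative $g$ of $h$ on $[0,\infty)$ is continuous and equals $(1-c)v+s$ on each of the closed intervals
\begin{align*}
&[0,\gamma\lambda],\ [\gamma\lambda,\infty)&&\text{for MCP},\\
&[0,\lambda],\ [\lambda,\gamma\lambda],\ [\gamma\lambda,\infty)&&\text{for SCAD}.
\end{align*}
Here $(s,c)$ runs in order through the rows of Table~\ref{tab:cells} for that penalty, with $\sigma=1$. Since $c<1$, the function $g$ increases strictly from $g(0)=\lambda$ to infinity. Hence $h$ is strictly convex, $T$ is odd, $T=0$ on $[-\lambda,\lambda]$, and $T=g^{-1}$ on $[\lambda,\infty)$. This settles the central cell.

We have $g(\gamma\lambda)=\gamma\lambda$, and $g(\lambda)=2\lambda$ for SCAD. So $g$ maps the listed intervals onto the closures of the positive cells. If $b+d$ lies in one of these closures, then $b$ lies in the matching interval and $b+d=g(b)=(1-c)b+s$. That is, $d=s-cb$. The negative cells follow because $T$ is odd.
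\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{IEEEproof}
Suppose that $u=\beta^k+d^k$ satisfies $\|u-\hat u\|_\infty<\delta$. For every $i$,
\begin{equation}\label{closure}
\hat u_i\text{ lies in the closure of the cell containing }u_i.
\end{equation}
Otherwise an endpoint $\tau\ne\hat u_i$ of that cell would lie on the segment from $u_i$ to $\hat u_i$, so that $|\hat u_i-\tau|<\delta$, contrary to \eqref{delta}.

Let $A$, $B$, $s_A$ and $C$ be formed from $u$ in steps 3 and~4. By \eqref{K2}, \eqref{closure} and Lemma~\ref{lem}, we have $\hat\beta_B=0$ and $\hat d_A=s_A-C\hat\beta_A$. Substituting these into the rows of \eqref{K1} indexed by $A$ gives
\[
(G_{AA}-C)\hat\beta_A=\tilde y_A-s_A.
\]
So step~5 returns $\beta^{k+1}=\hat\beta$, and step~6 returns $d^{k+1}=\hat d$. Now $\beta^{k+1}+d^{k+1}=\hat u$, and the theorem follows by induction on $k$.
\end{IEEEproof}

\end{document}
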